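\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LV}{\underline{\mathcal V}}
\newcommand{\Vmax}{V^{\mathrm{max}}}

\title[Lower values under translation-invariant charges]
{Undecidability of the set of lower values under translation-invariant charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neyman asked for the set of lower values that a finite two-player zero-sum stochastic game takes as its expected stage payoffs are integrated against all translation-invariant charges. We show that this set is an interval, and that finding its upper endpoint contains the problem of maximizing the long-run average of an arbitrary continuous piecewise affine function of two consecutive points of a cube. For every such function, with maximal average $\beta$, we construct a game whose Mertens--Neyman value is $0$ and whose set of lower values is exactly $[0,\max\{\beta,0\}]$. Consequently, no algorithm decides whether the lower value of a game is the same under all translation-invariant charges. This holds with perfect monitoring and with fixed states, actions and deterministic transitions, the input being the rational payoffs. For the same games it is undecidable whether the values converge as the total variation of the stage weights tends to zero. We also obtain a game with rational data whose set of lower values is $[0,\log 2/\log 3]$. In contrast, the Mertens--Neyman value of a game with rational data is algebraic and can be computed exactly.
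\end{abstract}

\maketitle

\section{Introduction}

Neyman \cite{Ney26} considers zero-sum stochastic games in which the payoff $\mu(\sigma,\tau)$ is the integral of the expected stage payoffs with respect to a charge $\mu$ on $\mathbb N$. Let $\mathcal I$ be the set of translation-invariant charges, and put
\[
 \underline v(\mu)=\sup_\sigma\inf_\tau\mu(\sigma,\tau),
 \qquad
 \LV=\{\underline v(\mu):\mu\in\mathcal I\}.
\]
He proves that $\LV=[0,1/2]$ in the Big Match. For a general game he introduces four benchmarks,
\[
 V^{\mathrm{stat}}\le V^{\mathrm{rob}}\le V^{\mathrm{fix}}\le v .
\]
They are the best guarantee of stationary strategies, the best guarantee that holds for all $\mu\in\mathcal I$ at once, the infimum of $\LV$, and the value of Mertens and Neyman \cite{MN81}. He proposes two problems: to find when these inequalities are strict, and to determine $\LV$. This paper is about the second problem. All our games have two players, finitely many states and actions, perfect monitoring, and a given initial state.

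The problem has a counterpart for finite horizons. Let $v_\theta$ be the value of the game in which stage $t$ has weight $\theta_t$. The game has a \emph{general limit value} if $v_\theta$ converges as $\sum_t|\theta_{t+1}-\theta_t|\to0$. Renault and Venel \cite{RV17} prove that finite Markov decision processes have one. Ziliotto \cite{Zil16} proves this for absorbing games and for games whose discounted value is Lipschitz in the discount rate. He also gives a four-state game with $v=1/2$ in which $v_\theta\to1$ along weights of vanishing total variation. This raises the question of which games have a general limit value.

One might expect algebraic answers to both questions. Since Bewley and Kohlberg \cite{BK76}, the asymptotic theory of finite stochastic games has rested on the theory of real closed fields. In particular, if the data are rational, then $v$ is algebraic and can be computed exactly; see \cite{OB21}. We show that neither question has an answer of this kind.

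Proposition~\ref{prop:interval} shows that $\LV$ is an interval containing $v$. Our main result concerns its upper endpoint. Let $\Omega=[-1,1]^d$, let $\Phi:\Omega\times\Omega\to\mathbb R$ be continuous and piecewise affine, and let
\[
 \beta(\Phi)=\sup\Bigl\{\frac1m\sum_{j=1}^m\Phi(\xi_j,\xi_{j+1}):
 m\ge1,\ \xi_j\in\Omega,\ \xi_{m+1}=\xi_1\Bigr\}.
\]
Theorem~\ref{thm:main} gives a stochastic game $\Gamma_\Phi$, with deterministic transitions, in which
\[
 V^{\mathrm{stat}}=V^{\mathrm{rob}}=V^{\mathrm{fix}}=v=0
 \qquad\text{and}\qquad
 \LV=\bigl[0,\max\{\beta(\Phi),0\}\bigr].
\]
This game has a general limit value if and only if $\beta(\Phi)\le0$. Thus $\LV$ can extend above all four benchmarks, even when they coincide.

We draw two consequences. By Theorem~\ref{thm:undecidable}, there are fixed states, actions and transitions for which no algorithm decides, given rational payoffs, whether $\LV=\{v\}$, or whether the game has a general limit value. By Theorem~\ref{thm:transcendental}, the upper endpoint of $\LV$ can be transcendental in a game with rational data. These statements concern the exact determination of $\LV$. We do not claim that its endpoint cannot be approximated.

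Undecidability is familiar in long-run problems with a hidden state \cite{MHC03}. Here the players observe everything, and the computation is carried by the weights of the stages. In $\Gamma_\Phi$, the weights of successive windows of stages encode points of $\Omega$, and the play advances by one move of a finite graph in each window. The use of short windows separated by long gaps comes from Ziliotto's example. So does the use of states that can be left slowly at a small risk, or quickly at a large one; see also \cite{Vig13}. The main difficulty is the matching upper bound, which must hold for arbitrary weights, including those that mix many time scales. We make the two players slow to different orders. This lets Player~2 cut any sequence of small weights into windows. A right to refuse moves then stops Player~1 from using light windows to prepare for heavy ones.

\section{Charges and evaluations}

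\paragraph{Charges.}
A \emph{charge} is a finitely additive probability on all subsets of $\mathbb N=\{1,2,\dots\}$. We write $\mu(g)$ for the integral of a bounded sequence $g$. The charge is \emph{translation-invariant} if shifting $g$ does not change $\mu(g)$. In that case $\mu(g)$ does not depend on any finite set of terms of $g$, and
\begin{equation}\label{eq:window}
 \mu(g)\le\sup_t\frac1N\sum_{j=0}^{N-1}g_{t+j}
 \qquad\text{for every }N;
\end{equation}
see \cite[Section~2]{Ney26}. We fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$.

For behavior strategies $\sigma$ of Player~1, the maximizer, and $\tau$ of Player~2, let $g(\sigma,\tau)$ be the sequence of expected stage payoffs. Thus $\mu(\sigma,\tau)=\mu(g(\sigma,\tau))$. Put $\Vmax=\sup\LV$.

\paragraph{Evaluations.}
An \emph{evaluation} is a finitely supported probability $\theta$ on $\mathbb N$. The game with payoff $\theta(g)=\sum_t\theta_tg_t$ has a value $v_\theta$. We write
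\[
 \mathrm{TV}(\theta)=\sum_{t\ge1}|\theta_{t+1}-\theta_t|.
\]
Note that $\|\theta\|_\infty\le\mathrm{TV}(\theta)$.

\paragraph{The minimax theorem.}
Let $X$ be a compact convex set, let $Y$ be a convex set, and let $F:X\times Y\to\mathbb R$ be affine in each variable and continuous in the first. Then $\min_X\sup_YF=\sup_Y\min_XF$, and likewise with the roles of the maximizer and the minimizer exchanged \cite{Fan53}.

\begin{proposition}\label{prop:interval}
In every finite stochastic game, $\LV$ is an interval that contains $v$, and
\begin{equation}\label{eq:vmax}
 \Vmax=\sup_\sigma\inf_\tau\max_{\mu\in\mathcal I}\mu(\sigma,\tau)
 \le\limsup_{\mathrm{TV}(\theta)\to0}v_\theta .
\end{equation}
\end{proposition}

\begin{proof}
The set $\mathcal I$ is convex, and $t\mapsto\underline v(t\mu+(1-t)\mu')$ is Lipschitz on $[0,1]$. Hence $\LV$ is an interval. By \cite{MN81}, the limit along $\mathcal U$ of the Ces\`aro averages is a charge in $\mathcal I$ under which the value is $v$.

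Fix $\sigma$, and let $\mathcal G$ be the set of all sequences $g(\sigma,\tau)$. By Kuhn's theorem, $\mathcal G$ is a continuous affine image of the set of mixed strategies of Player~2. It is therefore convex, and compact in the product topology. Since $\mathcal I$ is weak$^*$ compact, the minimax theorem on $\mathcal I\times\mathcal G$ gives the equality in \eqref{eq:vmax}.

Let $\Theta_N$ be the convex hull of the uniform probabilities on intervals of length $N$, and let $c_N=\sup_{\theta\in\Theta_N}v_\theta$. For each $\theta\in\Theta_N$, some $g\in\mathcal G$ has $\theta(g)\le c_N$. By the minimax theorem on $\mathcal G\times\Theta_N$, one $g$ works for all $\theta\in\Theta_N$. Then \eqref{eq:window} gives $\mu(g)\le c_N$ for every $\mu\in\mathcal I$. Thus $\Vmax\le c_N$. As $\mathrm{TV}\le2/N$ on $\Theta_N$, the inequality follows.
\end{proof}

\begin{remark}
In particular, every number in $(V^{\mathrm{fix}},v]$ is a lower value. If the game has a general limit value, then $\Vmax=v$. By \cite{Zil16}, this is the case for all absorbing games.
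\end{remark}

\section{Piecewise affine functions}\label{sec:affine}

A continuous piecewise affine function on $\Omega\times\Omega$ will be given in the standard max--min form
\begin{equation}\label{eq:Phi}
 \Phi(\xi,\xi')=\max_{a\in\mathcal A}\min_{b\in\mathcal B}
 \bigl[\kappa_{ab}+p_{ab}\cdot\xi+p'_{ab}\cdot\xi'\bigr],
\end{equation}
with $\mathcal A$ and $\mathcal B$ finite. We write $\beta=\beta(\Phi)$ and $\beta^+=\max\{\beta,0\}$.

In constructing and analyzing $\Gamma_\Phi$ we assume that
\[
 |\kappa_{ab}|+\|p_{ab}\|_1+\|p'_{ab}\|_1\le1
 \qquad\text{for all }a,b,
\]
so that $|\Phi|\le1$ and $|\beta|\le1$. For a general $\Phi$, we divide $\Phi$ by a positive integer to obtain this normalization, and multiply all payoffs of the resulting game by the same integer.

The first lemma is an elementary case of the construction of subactions in ergodic optimization; see \cite{Jen19}.

\begin{lemma}\label{lem:subaction}
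There is a function $\psi:\Omega\to[0,2]$ such that
\begin{equation}\label{eq:sub}
 \Phi(\xi,\xi')+\psi(\xi')\le\beta+\psi(\xi)
 \qquad(\xi,\xi'\in\Omega).
\end{equation}
Every sequence $(\xi_j)$ in $\Omega$ satisfies
$\limsup_m\frac1m\sum_{j\le m}\Phi(\xi_j,\xi_{j+1})\le\beta$, and for some sequence these averages converge to $\beta$.
\end{lemma}

\begin{proof}
Let $\psi(\xi)$ be the supremum of $\sum_{j=1}^m[\Phi(\xi_j,\xi_{j+1})-\beta]$ over $m\ge0$ and all paths with $\xi_1=\xi$. One more step closes such a path to a cycle. That step contributes at least $-2$, and the sum over a cycle is nonpositive. Hence $0\le\psi\le2$. Prefixing a step to a path gives \eqref{eq:sub}, and summing \eqref{eq:sub} bounds the $\limsup$.

For the last assertion, take cycles whose averages tend to $\beta$ and concatenate them. Repeat each cycle so often that the length of the next one is a vanishing fraction of the elapsed time.
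\end{proof}

We now encode points of $\Omega$ by vectors of weights. Put $n=2d$. For $w\in\mathbb R^n$ define
\[
 s(w)=\sum_{i=1}^nw_i,\qquad
 z(w)=\bigl(30d\,(w_i-w_{d+i})+2s(w)\bigr)_{i\le d},
\]
\[
 \delta(w)=\max\{0,\|z(w)\|_\infty-s(w)\}.
\]
For $\xi\in\Omega$ define $\iota(\xi)\in[0.9,1.1]^n$ by
\[
 \iota(\xi)_i=1+\frac{\xi_i-2}{30},\qquad
 \iota(\xi)_{d+i}=1-\frac{\xi_i-2}{30}\qquad(i\le d).
\]
Then $s(\iota(\xi))=n$, $z(\iota(\xi))=n\xi$, and $\delta(\iota(\xi))=0$. Finally, let
\begin{align*}
 \Psi(w,w')={}&\max_{a\in\mathcal A}\min_{b\in\mathcal B}
 \bigl[\kappa_{ab}s(w)+p_{ab}\cdot z(w)+p'_{ab}\cdot z(w')\bigr]\\
 &-2\delta(w)-2\delta(w')-3|s(w)-s(w')|.
\end{align*}

\begin{lemma}\label{lem:Psi}
The function $\Psi$ has the following properties:
\begin{enumerate}
\item $\Psi(\iota(\xi),\iota(\xi'))=n\Phi(\xi,\xi')$ for $\xi,\xi'\in\Omega$;
\item $\Psi(\mathbf 1,\mathbf 1)\le0$, where $\mathbf 1=(1,\dots,1)$;
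\item there is a function $\varphi$ on $\mathbb R^n_+$, with $0\le\varphi\le2s$, such that
\[
 \Psi(w,w')+\varphi(w')\le\beta^+s(w)+\varphi(w)
 \qquad(w,w'\in\mathbb R^n_+).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is immediate. For $w\ge0$, choose $\pi(w)\in\Omega$ with
$\|z(w)-s(w)\pi(w)\|_\infty=\delta(w)$. Then
\[
 \|z(w')-s(w)\pi(w')\|_\infty\le\delta(w')+|s(w)-s(w')|.
\]
The normalization of the coefficients now gives
\begin{equation}\label{eq:Psi-bound}
 \Psi(w,w')\le s(w)\,\Phi(\pi(w),\pi(w'))
 -\delta(w)-\delta(w')-2|s(w)-s(w')|.
\end{equation}
Since $s(\mathbf 1)=\delta(\mathbf 1)=n$, this proves (2).

For (3), put $\varphi(w)=s(w)\psi(\pi(w))$. Then
\[
 \varphi(w')\le s(w)\psi(\pi(w'))+2|s(w)-s(w')|.
\]
Add this to \eqref{eq:Psi-bound} and apply \eqref{eq:sub}.
\end{proof}

Each of the three terms subtracted in the definition of $\Psi$ is a maximum of linear forms. We can therefore write
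\begin{equation}\label{eq:Psi-linear}
 \Psi(w,w')=\max_{a\in\mathcal A}\min_{b\in\mathcal B'}
 \bigl[\lambda_{(a,b)}(w)+\lambda'_{(a,b)}(w')\bigr],
\end{equation}
where $|\mathcal B'|=2(2d+1)^2|\mathcal B|$ and $\lambda_c,\lambda'_c$ are linear forms on $\mathbb R^n$, indexed by $c\in\mathcal C=\mathcal A\times\mathcal B'$. Their coefficients are bounded in absolute value by an integer $M$ that depends only on $d$. We fix
\[
 H=(2M+2)\,8^{2n},\qquad D=24H .
\]

\section{The game}\label{sec:game}

\subsection*{Positions, calls and edges}

We first describe a finite graph. Its vertices are called \emph{positions}. At a position, Player~1 can make a \emph{call}, and Player~2 answers it with an \emph{edge}. An edge $e$ has a reward $r_e$ and a target position $e^+$.

The \emph{ordinary} positions are the elements $c'\in\mathcal C$, which have \emph{phase} $1$, and the triples $(c',c,i)$ with $c',c\in\mathcal C$ and $2\le i\le n$, which have phase $i$. There is one more position, the \emph{penalty position} $J$. Let $\rho_i(c',c)$ be the $i$th coefficient of the linear form $\lambda_c+\lambda'_{c'}$.

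\begin{itemize}
\item At $c'$, the calls are the elements $a\in\mathcal A$. The call $a$ has one ordinary edge for each $b\in\mathcal B'$. With $c=(a,b)$, its reward is $\rho_1(c',c)$ and its target is $(c',c,2)$.
\item At $(c',c,i)$ there is one call, with one ordinary edge. Its reward is $\rho_i(c',c)$. Its target is $(c',c,i+1)$ if $i<n$, and $c$ if $i=n$.
\item At $J$, the calls are the ordinary positions $q$. The call $q$ has one ordinary edge, with reward $-D$ and target $q$.
\item In addition, every call has a \emph{refusal} edge, with reward $2D$ and target $J$.
\end{itemize}
All rewards lie in $[-D,2D]$.

\subsection*{The stochastic game}

The states of $\Gamma_\Phi$ are the positions, the pairs consisting of a position and one of its calls, three states $X_e,Y_e,Z_e$ for each edge $e$, and two absorbing states $0^*$ and $(2D)^*$, with payoffs $0$ and $2D$. The initial state is $J$.

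At a position, the payoff is $-D$ and only Player~1 acts. He can wait, which leaves the state unchanged, or make a call, which leads to the corresponding pair. At $J$ he can also quit, which leads to $0^*$. At a pair, the payoff is $-D$ and only Player~2 acts. She selects an edge $e$ of the call, and the next state is $X_e$.

At $X_e$, $Y_e$ and $Z_e$ the payoff is $r_e$. Player~1 chooses a row, Player~2 chooses a column, and the next state is given by
\[
\begin{array}{c|cc}
 X_e&L&R\\ \hline
 T&X_e&Y_e\\
 B&Y_e&(2D)^*
\end{array}
\qquad
\begin{array}{c|cc}
 Y_e&L&R\\ \hline
 T&Y_e&e^+\\
 B&Z_e&0^*
\end{array}
\qquad
\begin{array}{c|cc}
 Z_e&L&R\\ \hline
 T&Y_e&e^+\\
 B&e^+&0^*
\end{array}.
\]
To push the play across an edge unaided, Player~2 must take one risky action at $X_e$, whereas Player~1 must take two in a row, at $Y_e$ and $Z_e$.

The states, actions and transitions of $\Gamma_\Phi$ depend only on $d$, $|\mathcal A|$ and $|\mathcal B|$. The transitions are deterministic and the payoff depends only on the state. If the coefficients in \eqref{eq:Phi} are rational, then the payoffs are rational and can be computed from them.

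\subsection*{Potentials}

Suppose that step $k$ has weight $w_k$, and that in each step Player~1 either waits or makes one call. A potential records how Player~2 should answer.

Let $\alpha\ge0$ and $w_1,\dots,w_K\ge0$. An \emph{$\alpha$-potential} for these weights consists of real functions $U_1,\dots,U_{K+1}$ on the positions, bounded in absolute value by $D\max_kw_k$, together with a division of $\{1,\dots,K\}$ into \emph{minor} and \emph{major} indices. We require the following.

If $k$ is minor, then for every position $q$,
\begin{equation}\label{eq:minor}
 U_k(q)\ge\max\{-Dw_k+U_{k+1}(q),\ 2Dw_k+U_{k+1}(J)\}.
\end{equation}
If $k$ is major, then for all positions $q,q'$,
\begin{equation}\label{eq:major1}
 U_k(q)\ge-Dw_k+U_{k+1}(q'),
\end{equation}
and every call at $q$ has an edge $e$ with
\begin{equation}\label{eq:major2}
 U_k(q)\ge(r_e-\alpha)w_k+U_{k+1}(e^+).
\end{equation}

\begin{lemma}\label{lem:potential}
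Every finite sequence of nonnegative weights has a $\beta^+$-potential. Every constant such sequence has a $0$-potential.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: Weights of bounded growth.}
Let $(y_j)_{j\ge1}$ satisfy $0\le y_{j+1}\le8y_j$, and put $\mathbf y_j=(y_j,\dots,y_{j+n-1})$. At a position of phase $1$ define
\[
 P_j(c')=\lambda'_{c'}(\mathbf y_j)+\varphi(\mathbf y_j).
\]
At any other ordinary position $q$, with ordinary edge $e$, define
\[
 P_j(q)=(r_e-\beta^+)y_j+P_{j+1}(e^+),
\]
by downward induction on the phase. Then
\begin{equation}\label{eq:P-bound}
 |P_j(q)|\le(2M+2)(y_j+\dots+y_{j+2n-1})\le Hy_j .
\end{equation}

Consider a call $a$ at $c'$. Choose $b$ to attain the minimum in \eqref{eq:Psi-linear} at $(\mathbf y_j,\mathbf y_{j+n})$. Put $c=(a,b)$, and let $e$ be the corresponding edge. Unfolding the definition and using Lemma~\ref{lem:Psi}(3), we get
\begin{align*}
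 &(r_e-\beta^+)y_j+P_{j+1}(e^+)\\
 &\quad=\lambda'_{c'}(\mathbf y_j)+\lambda_c(\mathbf y_j)-\beta^+s(\mathbf y_j)
   +\lambda'_c(\mathbf y_{j+n})+\varphi(\mathbf y_{j+n})\\
 &\quad\le\lambda'_{c'}(\mathbf y_j)+\Psi(\mathbf y_j,\mathbf y_{j+n})
   -\beta^+s(\mathbf y_j)+\varphi(\mathbf y_{j+n})\le P_j(c').
\end{align*}
Thus every call at an ordinary position $q$ has an ordinary edge $e$ with
\begin{equation}\label{eq:P-step}
 P_j(q)\ge(r_e-\beta^+)y_j+P_{j+1}(e^+).
\end{equation}

\medskip\noindent\textbf{Step 2: Major and minor indices.}
Given $w_1,\dots,w_K$, we classify the indices backwards and cut $\{1,\dots,K\}$ into intervals, called segments. The index $K$ is major and ends a segment. Suppose that the indices above $k$ have been classified. Let $j$ be the first major index above $k$, and let $S=w_{k+1}+\dots+w_{j-1}$.
\begin{itemize}
\item If $S>w_j/8$, then $k$ is major and ends a segment.
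\item If $S\le w_j/8\le w_k$, then $k$ is major and lies in the segment of $j$.
\item Otherwise, $k$ is minor and lies in the segment of $j$.
\end{itemize}
The minor indices immediately preceding a major index $j$ have total weight at most $w_j/4$. If they begin a segment other than the first, their total weight exceeds $w_j/8$.

The weights of the major indices of a segment, followed by zeros, satisfy the hypothesis of Step~1. For a major index $j$, we now write $P_j$ for the function that Step~1 attaches to the term $w_j$ of that sequence.

For $k\le K$, let $j\ge k$ be the first major index, and put $S_k=w_k+\dots+w_{j-1}$. Thus $S_k=0$ if $k$ is major. Define $U_{K+1}=0$ and
\[
 U_k(q)=P_j(q)-8HS_k\quad(q\ne J),\qquad
 U_k(J)=-16Hw_j+2DS_k .
\]
Since $S_k\le w_j/4$, inequality \eqref{eq:P-bound} gives, for $q\ne J$,
\begin{equation}\label{eq:U-bound}
 -16Hw_j\le U_k(J)\le-4Hw_j,\qquad -3Hw_j\le U_k(q)\le Hw_j .
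\end{equation}
In particular, the required bound on $|U_k|$ holds.

\medskip\noindent\textbf{Step 3: Verification.}
Let $k$ be minor. Then $U_k(q)-U_{k+1}(q)$ equals $-8Hw_k$ or $2Dw_k$. Moreover, $U_k(q)\ge U_k(J)=2Dw_k+U_{k+1}(J)$. This proves \eqref{eq:minor}.

Let $k$ be major. If $k$ ends a segment, then $U_{k+1}\le0$. Indeed, either $k=K$, or $S_{k+1}>w_j/8$, where $j$ is the next major index. If $k$ does not end a segment, the next major index $j$ satisfies $w_j\le8w_k$, and $U_{k+1}\le P_j$ on the ordinary positions. In both cases $U_{k+1}\le8Hw_k$, and \eqref{eq:P-step} gives \eqref{eq:major2} at ordinary positions. Also, by \eqref{eq:U-bound},
\[
 -Dw_k+U_{k+1}(q')\le-16Hw_k\le U_k(q)
\]
for all $q,q'$. This is \eqref{eq:major1}, and it gives \eqref{eq:major2} for the ordinary edges at $J$.

\medskip\noindent\textbf{Step 4: Constant weights.}
Let all weights equal $w$. Repeat Step~1 for the infinite constant sequence, with $0$ in place of both $\varphi$ and $\beta^+$, using Lemma~\ref{lem:Psi}(2). The resulting function $P$ does not depend on $j$, and $|P|\le Hw$. Declare all indices major. For $k\le K+1$, let $U_k=P$ on the ordinary positions, and let $U_k(J)=-16Hw$. Then \eqref{eq:major1} and \eqref{eq:major2} hold with $\alpha=0$.
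\end{proof}

\section{The set of lower values}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Phi$ be given by \eqref{eq:Phi}, and let $\beta^+=\max\{\beta(\Phi),0\}$. In the game $\Gamma_\Phi$,
\[
 V^{\mathrm{stat}}=V^{\mathrm{rob}}=V^{\mathrm{fix}}=v=0,
 \qquad \LV=[0,\beta^+].
\]
Moreover,
\[
 \liminf v_\theta=0,\qquad\limsup v_\theta=\beta^+,
\]
both as $\mathrm{TV}(\theta)\to0$ and as $\|\theta\|_\infty\to0$.
\end{theorem}

\subsection*{Two facts about schedules}

A \emph{schedule} for an evaluation $\theta$ is a list $W_1,G_1,\dots,W_K,G_K$ of consecutive nonempty intervals that starts at stage $1$ and covers the support of $\theta$. The $W_k$ are its \emph{windows} and the $G_k$ are its \emph{gaps}. With $G_0=\emptyset$, put
\[
 w_k=\theta(W_k),\qquad \ell_k=|G_{k-1}|+|W_k|.
\]
For $\eta\in(0,1)$, the schedule is \emph{$\eta$-fine} if
\begin{equation}\label{eq:fine}
 \sum_{k=1}^K\theta(G_k)\le\eta,\qquad
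 \sum_{k=1}^K|G_k|^{-0.9}\le\eta,\qquad
 \max_kw_k\sqrt{\ell_k}\le\eta .
\end{equation}
The second condition lets Player~2 complete an edge in every gap at a small total risk. The third lets her deter Player~1 from completing an edge too early.

\begin{lemma}\label{lem:schedule}
For every $\eta\in(0,1)$, every evaluation $\theta$ with $\|\theta\|_\infty$ sufficiently small has an $\eta$-fine schedule.
\end{lemma}

\begin{proof}
Extend $\theta$ by zero to $\mathbb Z$. Let $h_0$ be a large integer, and assume that $(2h_0+1)\|\theta\|_\infty\le h_0^{-0.6}$. Let $h(t)$ be the largest positive integer $h$ such that
\[
 \theta([t-h,t+h])\le h^{-0.6}.
\]
It is finite and at least $h_0$. If $h$ satisfies the inequality at $t$, then $h-1$ satisfies it at $t\pm1$. Hence $|h(t+1)-h(t)|\le1$.

Define $t_1=1$, $h_k=h(t_k)$, $t_{k+1}=t_k+\lfloor h_k/4\rfloor$, and $I_k=[t_k,t_{k+1})$. Then $h_{k+1}\ge3h_k/4$ for $k\ge1$. Let $K$ be the first index with $t_K$ beyond the support of $\theta$.

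For $h_0$ large, $I_k\setminus\{t_k\}$ contains at least $h_k^{0.1}/5$ disjoint intervals of length $\lceil h_k^{0.9}\rceil$. Let $G_k$ be one of least weight. Let $W_k$ consist of the stages between $G_{k-1}$ and $G_k$, with $W_1$ starting at stage $1$; it contains $t_k$. Then
\[
 \sum_k\theta(G_k)\le5h_0^{-0.1}\sum_k\theta(I_k)\le5h_0^{-0.1}.
\]
Also, $G_{k-1}\cup W_k\subseteq[t_k-h_k/3,\,t_k+h_k/4]$. Hence $\ell_k\le h_k$ and $w_k\le h_k^{-0.6}$, so $w_k\sqrt{\ell_k}\le h_0^{-0.1}$.

It remains to check the second condition. Consider the indices $k\in\{1,\dots,K\}$ with $2^i\le h_k<2^{i+1}$. By the maximality of $h_k$, each interval $[t_k-2^{i+1},t_k+2^{i+1}]$ has weight greater than $2^{-0.6(i+1)}$. The centers of these intervals are at least $2^{i-2}$ apart, so no stage lies in more than $17$ of them. There are thus at most $17\cdot2^{0.6(i+1)}$ such indices. Consequently,
\[
 \sum_k|G_k|^{-0.9}\le\sum_kh_k^{-0.81}
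 \le\sum_{i:\,2^{i+1}>h_0}17\cdot2^{0.6(i+1)}\,2^{-0.81i}.
\]
All three bounds tend to zero as $h_0\to\infty$.
\end{proof}

\begin{lemma}\label{lem:upper}
There is an absolute constant $C$ with the following property. If $\theta$ has an $\eta$-fine schedule whose weights $w_1,\dots,w_K$ have an $\alpha$-potential, then in $\Gamma_\Phi$
\[
 v_\theta\le\alpha+CD\sqrt\eta .
\]
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: The strategy of Player~2.}
Divide the play into periods. Period $1$ starts at stage $1$. Period $k+1$ starts at the first stage after $W_k$ at which the state is a position, provided that this happens no later than the stage following $G_k$. If it has not happened by then, and the state is not absorbing, we say that the play \emph{overruns}. After an overrun, and from the start of period $K+1$, Player~2 plays arbitrarily.

Let $q_k$ be the position at the start of period $k$. The \emph{first part} of period $k$ consists of its stages up to the end of $W_k$. It contains $W_k$ and has at most $\ell_k$ stages. The remaining stages of the period, which lie in $G_k$, form its \emph{second part}. Calls are made only in the first part.

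If $k$ is major, Player~2 answers the first call of period $k$ with an edge satisfying \eqref{eq:major2}. She refuses all later calls of that period. If $k$ is minor, she refuses all calls of period $k$. At the states of an edge, she plays $R$ with the following probabilities, where $\varepsilon_k=\sqrt{\eta/\ell_k}$:
\[
\begin{array}{c|ccc}
 &X_e&Y_e&Z_e\\ \hline
 \text{first part}&0&\varepsilon_k^2&\varepsilon_k\\
 \text{second part}&|G_k|^{-0.9}&1&1
\end{array}
\]
Fix any strategy of Player~1.

\medskip\noindent\textbf{Step 2: Overruns and absorption at $(2D)^*$.}
Absorption at $(2D)^*$ can occur only in a second part. There it can occur only at the first stage at which Player~1 plays $B$ at a state $X_e$. Its probability in period $k$ is therefore at most $|G_k|^{-0.9}$.

For an overrun in period $k$, Player~2 must play $L$ at a state $X_e$ at every stage of $G_k$ except possibly the first and the last. For $|G_k|\ge3$ this has probability at most $(1-|G_k|^{-0.9})^{|G_k|-2}$. Thus, for every length of $G_k$, its probability is at most $C_0|G_k|^{-0.9}$, where $C_0$ is an absolute constant.

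Let $E$ be the event that neither of these happens in any of the periods $1,\dots,K$. By \eqref{eq:fine}, $\mathbb P(E)\ge1-(1+C_0)\eta$.

\medskip\noindent\textbf{Step 3: Early completion of an edge.}
Let $F_k$ be the event that, at some stage of the first part of period $k$, the play moves from $Y_e$ or $Z_e$ to $e^+$, for some edge $e$. Let $y_k$ be the expected number of stages of this part at which Player~1 plays $B$ at a state $Y_e$. Define $z_k$ in the same way for the states $Z_e$. The probability that the pair $(B,R)$ leads to $0^*$ in this part is
\[
 \pi_k=\varepsilon_k^2y_k+\varepsilon_kz_k ,
\]
and $\sum_k\pi_k\le1$.

The event $F_k$ requires $R$ at some $Y_e$, or $R$ at some $Z_e$, or $B$ at some $Z_e$. Every visit to $Z_e$ follows a play of $B$ at $Y_e$. Hence
\[
 \mathbb P(F_k)\le\ell_k\varepsilon_k^2+\varepsilon_ky_k+z_k
 =\eta+\pi_k/\varepsilon_k .
\]
Since $w_k/\varepsilon_k\le\sqrt\eta$ by \eqref{eq:fine}, we obtain
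\begin{equation}\label{eq:early}
 \sum_kw_k\mathbb P(F_k)\le\eta+\sqrt\eta .
\end{equation}

\medskip\noindent\textbf{Step 4: The payoff.}
Let $x_t$ be the payoff at stage $t$, and let $\Pi_k=\sum_{t\in W_k}\theta_tx_t$. We always have $\Pi_k\le2Dw_k$. We claim that, whenever period $k+1$ starts,
\begin{equation}\label{eq:period}
 \Pi_k+U_{k+1}(q_{k+1})\le U_k(q_k)+\alpha w_k+3Dw_k\mathbf 1_{F_k}.
\end{equation}
There are four cases.
\begin{itemize}
\item No call is made. Then $\Pi_k=-Dw_k$ and $q_{k+1}=q_k$. Apply \eqref{eq:minor} or \eqref{eq:major1}.
\item A call is made and $k$ is minor. All calls are refused, so $q_{k+1}=J$. Apply \eqref{eq:minor}.
\item A call is made, $k$ is major, and $F_k$ does not occur. Then there is exactly one call. If $e$ is the answer, then $q_{k+1}=e^+$, and $\Pi_k\le r_ew_k$ because $r_e\ge-D$. Apply \eqref{eq:major2}.
\item The index $k$ is major and $F_k$ occurs. Apply \eqref{eq:major1} together with $\Pi_k\le2Dw_k$.
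\end{itemize}

On $E$, either all $K$ periods are completed, or the play reaches $0^*$ in some period $k$ and all later windows contribute zero. Since $w_k\le\eta$ and $|U_k|\le D\eta$, summing \eqref{eq:period} over the completed periods gives, on $E$,
\[
 \sum_k\Pi_k\le\alpha+4D\eta+3D\sum_kw_k\mathbf 1_{F_k}.
\]
The gaps contribute at most $2D\eta$, and outside $E$ the total payoff is at most $2D$. Taking expectations and using Step~2 and \eqref{eq:early} proves the lemma.
\end{proof}

\subsection*{Proof of the theorem}

\begin{proof}
\emph{The benchmarks.}
By quitting at once, Player~1 guarantees $0$ under every $\mu\in\mathcal I$, and at least $-D\|\theta\|_\infty$ under every evaluation $\theta$. This strategy is stationary, so $V^{\mathrm{stat}}\ge0$.

Let $\theta$ be uniform on the first $m^4(m^7+m^6)$ stages. Use the schedule with $m^4$ windows of length $m^7$, each followed by a gap of length $m^6$. The three quantities in \eqref{eq:fine} are at most $m^{-1}$, $m^{-1.4}$ and $\sqrt{2/m}$, and the weights $w_k$ are constant. Lemmas~\ref{lem:potential} and~\ref{lem:upper} give $\limsup_mv_\theta\le0$. These values converge to $v$, so $v\le0$. Hence all four benchmarks equal $0$, and $\liminf v_\theta=0$ in both senses.

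\medskip\noindent\emph{The upper bound.}
By Proposition~\ref{prop:interval} and Lemmas~\ref{lem:potential}, \ref{lem:schedule} and~\ref{lem:upper},
\[
 \Vmax\le\limsup_{\mathrm{TV}(\theta)\to0}v_\theta
 \le\limsup_{\|\theta\|_\infty\to0}v_\theta\le\beta^+ .
\]
The set $\LV$ is an interval with minimum $0$. It therefore remains to construct, when $\beta>0$, a charge $\mu\in\mathcal I$ with $\underline v(\mu)\ge\beta$.

\medskip\noindent\emph{Construction of the charge.}
By Lemma~\ref{lem:subaction}, choose a sequence $(\xi_j)$ along which the averages of $\Phi$ converge to $\beta$. Write each $k\ge1$ as $k=(j-1)n+i$ with $1\le i\le n$, and call $i$ the phase of $k$. Put
\[
 w_k=\iota(\xi_j)_i\in[0.9,1.1],\qquad
 \gamma_k=\begin{cases}n\Phi(\xi_j,\xi_{j+1}),&i=1,\\0,&i>1.\end{cases}
\]
Then $|\gamma_k|\le n\le H$, and
\begin{equation}\label{eq:means}
 \frac1K\sum_{k\le K}w_k\to1,\qquad
 \frac1K\sum_{k\le K}\gamma_k\to\beta .
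\end{equation}

Partition $\mathbb N$ into consecutive intervals $W_1,G_1,W_2,G_2,\dots$, with
\[
 |W_k|=\lceil k^{1/4}\rceil,\qquad |G_k|=k^6 .
\]
For a bounded sequence $g$, let $\bar g_k$ be its average over $W_k$, and define
\[
 \mu(g)=\lim_{K\to\mathcal U}
 \frac{\sum_{k\le K}w_k\bar g_k}{\sum_{k\le K}w_k}.
\]
This functional is linear, positive and normalized, so it is the integral with respect to a charge. A shift of $g$ changes $\bar g_k$ by at most $2\|g\|_\infty/|W_k|$, which tends to zero. Hence $\mu\in\mathcal I$.

\medskip\noindent\emph{The calls of Player~1.}
Say that a position is \emph{admissible at $k$} if it is $J$, or if it is ordinary and has the phase of $k$. We define $u_k$ on the positions admissible at $k$. Put $u_k(J)=-36H$. If $k=(j-1)n+1$, put $u_k(c')=\lambda'_{c'}(\iota(\xi_j))$. At an ordinary position $q$ of any other phase, with ordinary edge $e$, put $u_k(q)=r_ew_k+u_{k+1}(e^+)$. On the ordinary positions, $|u_k|\le4Mn\le H$.

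At a position $q$ admissible at $k$, the \emph{prescribed call} is the following.
\begin{itemize}
\item If $q$ has phase $1$, it is an element $a$ attaining the maximum in \eqref{eq:Psi-linear} at $(\iota(\xi_j),\iota(\xi_{j+1}))$.
\item If $q$ has another phase, it is the only call.
\item If $q=J$, it is any ordinary position admissible at $k+1$.
\end{itemize}
For every edge $e$ of the prescribed call, $e^+$ is admissible at $k+1$, and
\begin{equation}\label{eq:lower-step}
 r_ew_k+u_{k+1}(e^+)\ge u_k(q)+\gamma_k .
\end{equation}
To see this, consider first the ordinary edge at $q=c'$ that corresponds to $c=(a,b)$. The left side equals
\[
 u_k(c')+\lambda_c(\iota(\xi_j))+\lambda'_c(\iota(\xi_{j+1})),
\]
which is at least $u_k(c')+\gamma_k$ by Lemma~\ref{lem:Psi}(1). For ordinary edges in the other phases, equality holds. For an ordinary edge at $J$, the left side is at least $-1.1D-H\ge-35H$. For a refusal, it is at least $1.8D-36H\ge2H$.

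\medskip\noindent\emph{The strategy of Player~1.}
Fix $k_0\ge81$. Player~1 waits at $J$ until $W_{k_0}$ begins. For $k\ge k_0$, if the state at the first stage of $W_k$ is a position admissible at $k$, he makes the prescribed call. On all other visits to positions he waits. At the states of an edge, he plays $B$ with the following probabilities:
\[
\begin{array}{c|ccc}
 &X_e&Y_e&Z_e\\ \hline
 \text{in }W_k&k^{-1/2}&0&0\\
 \text{in }G_k&1&k^{-2}&k^{-2}
\end{array}
\]
Call this strategy $\sigma$, and fix any strategy $\tau$ of Player~2.

Suppose that $W_k$ begins at an admissible position, and let $e_k$ be the edge that answers the call. No other edge is entered during $W_k\cup G_k$. The first play of $R$ at $Y_{e_k}$ or $Z_{e_k}$ ends the stay in these states. It leads to $0^*$ with probability at most $k^{-2}$. The state $X_{e_k}$ is left no later than at the first stage of $G_k$. After that, two consecutive plays of $B$ also end the stay. Thus the probability of still being in a state of $e_k$ when $W_{k+1}$ begins is at most
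\[
 (1-k^{-4})^{\lfloor(k^6-1)/2\rfloor}\le k^{-2}.
\]
So, except with probability at most $2k^{-2}$, the window $W_{k+1}$ begins at $e_k^+$ or at $(2D)^*$. Let $E$ be the event that no such exception occurs for any $k\ge k_0$. Then $\mathbb P(E)\ge1-4/k_0$.

\medskip\noindent\emph{The lower bound.}
Let $F_k$ be the event that, at some stage of $W_k$, the state is one of the $X_e$ and the pair of actions is not $(T,L)$. Let $b_k$ be the expected number of stages of $W_k$ at which Player~2 plays $R$ at such a state. The probability of absorption at $(2D)^*$ during $W_k$ is $k^{-1/2}b_k$. Hence $\sum_{k\ge k_0}k^{-1/2}b_k\le1$, and
\begin{equation}\label{eq:few}
 \sum_{k=k_0}^K\mathbb P(F_k)
 \le\sum_{k=k_0}^K\bigl(|W_k|k^{-1/2}+b_k\bigr)
 \le O(K^{3/4})+\sqrt K .
\end{equation}

Let $\bar x_k$ be the realized average payoff in $W_k$. On $E$, each window $W_k$ with $k\ge k_0$ begins at an admissible position or at $(2D)^*$. In the first case, unless $F_k$ occurs, the payoff is $r_{e_k}$ at all but the first two stages of $W_k$. Therefore
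\[
 \bar x_k\ge r_{e_k}-3D\bigl(2/|W_k|+\mathbf 1_{F_k}\bigr).
\]
In the second case, $w_k\bar x_k=2Dw_k\ge\gamma_k$, and all later windows also begin at $(2D)^*$. Summing \eqref{eq:lower-step} over the windows of the first kind gives, on $E$,
\[
 \sum_{k=k_0}^Kw_k\bar x_k\ge\sum_{k=k_0}^K\gamma_k-3D
 -4D\sum_{k=k_0}^K\bigl(2/|W_k|+\mathbf 1_{F_k}\bigr).
\]
Outside $E$, every stage payoff is at least $-D$. Take expectations, divide by $\sum_{k\le K}w_k$, and use \eqref{eq:means} and \eqref{eq:few}. We obtain
\[
 \mu(\sigma,\tau)\ge\mathbb P(E)\,\beta-(1-\mathbb P(E))D
 \ge\beta-\frac{4(D+1)}{k_0}.
\]
The charge $\mu$ does not depend on $k_0$. Hence $\underline v(\mu)\ge\beta$, and Theorem~\ref{thm:main} is proved.
\end{proof}

\section{Undecidability and transcendence}

We use the undecidability of Post's correspondence problem with seven pairs of words \cite{MS05}. Its translation into matrix products is standard; compare \cite{BC03}. We include the version that we need.

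\begin{lemma}\label{lem:pcp}
No algorithm decides, given rational $7\times7$ matrices $N_1,\dots,N_7$ and vectors $x,f\in\mathbb Q^7$, whether
\begin{equation}\label{eq:positive}
 f\cdot N_{a_m}\cdots N_{a_1}x>0
 \quad\text{for some }m\ge0\text{ and }a_1,\dots,a_m\in\{1,\dots,7\}.
\end{equation}
This remains true under the restrictions $\|x\|_1\le1$, $\|f\|_\infty\le1$, and $\|N_a\xi\|_1\le\|\xi\|_1$ for all $a$ and $\xi$.
\end{lemma}

\begin{proof}
Take seven pairs of words over the digits $1$ and $2$. Read words as decimal integers, so that distinct words give distinct integers. If two words represent $p$ and $q$, appending the $a$th pair changes each of $p$ and $q$ by an affine map with integer coefficients. Hence there is an integer matrix $N_a$ that sends $(1,p,q,p^2,pq,q^2,o)$ to the corresponding vector for the new words, with last coordinate $0$.

Let $x=(1,0,0,0,0,0,1)$, and let $f$ be the coefficient vector of $1-(p-q)^2-o$. Then \eqref{eq:positive} holds if and only if some nonempty sequence of pairs produces equal words. Dividing the data by a large positive integer gives the restrictions and does not affect \eqref{eq:positive}.
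\end{proof}

\begin{theorem}\label{thm:undecidable}
There are fixed finite sets of states and actions, fixed deterministic transitions, and a fixed initial state, for which no algorithm decides, given rational payoffs, any of the following:
\begin{enumerate}
\item whether the lower value is the same under all translation-invariant charges;
\item whether $\Vmax=v$;
\item whether $v_\theta$ converges as $\mathrm{TV}(\theta)\to0$;
\item whether $v_\theta$ converges as $\|\theta\|_\infty\to0$.
\end{enumerate}
This holds even if the input is promised to satisfy $V^{\mathrm{stat}}=V^{\mathrm{rob}}=V^{\mathrm{fix}}=v=0$.
\end{theorem}

\begin{proof}
Take data satisfying the restrictions of Lemma~\ref{lem:pcp}. With $d=7$, let
\[
 \Phi(\xi,\xi')=\max\Bigl\{f\cdot\xi-\|\xi'-x\|_1,\
 \max_{1\le a\le7}\bigl(-\|\xi'-N_a\xi\|_1\bigr)\Bigr\}.
\]
This function has the form \eqref{eq:Phi} with $|\mathcal A|=8$ and $|\mathcal B|=2^7$. Thus only the payoffs of $\Gamma_\Phi$ depend on the data. By Theorem~\ref{thm:main}, each of (1)--(4) holds in $\Gamma_\Phi$ if and only if $\beta(\Phi)\le0$. It suffices to show that $\beta(\Phi)>0$ is equivalent to \eqref{eq:positive}.

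Suppose that \eqref{eq:positive} holds. The points
\[
 x,\quad N_{a_1}x,\quad\dots,\quad N_{a_m}\cdots N_{a_1}x
\]
lie in $\Omega$. The function $\Phi$ is nonnegative on each step of this path, and positive on the step from its last point back to $x$. Hence $\beta(\Phi)>0$.

Suppose that \eqref{eq:positive} fails. Let $\chi(\xi)$ be the supremum of $0$ and of all the numbers $f\cdot N_{a_m}\cdots N_{a_1}\xi$ with $m\ge0$. The function $\chi$ is finite and $1$-Lipschitz for $\|\cdot\|_1$, and
\[
 \chi(x)=0,\qquad f\cdot\xi\le\chi(\xi),\qquad\chi(N_a\xi)\le\chi(\xi).
\]
It follows that $\Phi(\xi,\xi')\le\chi(\xi)-\chi(\xi')$. Summing over a cycle gives $\beta(\Phi)\le0$.
\end{proof}

The next example uses a piecewise linear circle map with a logarithmic rotation number, of the kind studied by Boshernitzan \cite{Bos93}.

\begin{theorem}\label{thm:transcendental}
There is a finite stochastic game, with deterministic transitions and rational payoffs, in which $v=0$ and $\LV=[0,\log_32]$.
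\end{theorem}

\begin{proof}
Let $d=1$, and identify $\xi\in[-1,1]$ with $y=\xi+2\in[1,3]$. Put
\[
 \Phi(y,y')=\max_{a\in\{0,1\}}\bigl[a-2\,|y'-2y/3^a|\bigr].
\]
The function $\log_3$ is $2$-Lipschitz on $[2/3,6]$. Hence
\[
 \Phi(y,y')\le\log_32+\log_3y-\log_3y',
\]
and so $\beta(\Phi)\le\log_32$.

Conversely, let $y_1=1$ and $y_{j+1}=2y_j/3^{a_j}$, where $a_j\in\{0,1\}$ is chosen so that $y_{j+1}\in[1,3)$. Then $\Phi(y_j,y_{j+1})\ge a_j$, and
\[
 \sum_{j\le m}a_j=m\log_32-\log_3y_{m+1}.
\]
Lemma~\ref{lem:subaction} gives $\beta(\Phi)\ge\log_32$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The number $\log_32$ is transcendental, by the Gelfond--Schneider theorem. By exchanging the players, all our results give corresponding statements about upper values.

Three questions remain open here. First, the gain in the proof of Theorem~\ref{thm:undecidable} can be arbitrarily small, and we do not know whether $\Vmax$ can be approximated to a given precision in every game. Second, the inequality in \eqref{eq:vmax} is an equality in the games $\Gamma_\Phi$, and we do not know whether it is always one. Third, these games have many states, while $\Vmax=v$ when there is only one nonabsorbing state. It would be of interest to know how many nonabsorbing states are needed for undecidability.

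\end{document}
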